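# Factorial Growth of the Efficient Set in the Bicriteria Minimum-cost Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper studies how many efficient vertices a circulation problem with $n$ vertices and $m\ge n$ edges can have. Suppose that the two criteria are the cost and the value of a source-sink flow, and that there are no parallel edges. Then the maximum is $(m/n)^{n/4}$, up to a factor $2^{O(n)}$. For dense graphs this is $(n!)^{1/4+o(1)}$, whereas the classical examples give $2^{\Omega(n)}$. The same estimate describes the worst case of the successive shortest path method, with ties broken by fewest arcs. For arbitrary linear criteria, the logarithm of the maximum is determined up to a constant factor, provided that $m$ is at least a constant times the number of vertices plus criteria. Under the Exponential Time Hypothesis, linear optimization over the efficient solutions has no algorithm whose dependence on $n$ is $2^{o(n\log n)}$.

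## 1. Introduction

An interactive multicriteria method lets a decision maker explore the efficient set one point at a time. Two complexity questions arise: how hard is it to compute one point, and how large is the set being explored? We study the second question for circulations.

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. Let $X$ be the set of $x\in R^E$ that conserve flow at every vertex and satisfy

$$a(e)\le x(e)\le b(e)\quad\text{for } e\in E. \tag{1}$$

The bounds are finite real numbers, and $X$ is assumed to be nonempty. The criteria, all to be minimized, are

$$f_i(x)=\sum_{e\in E}c_i(e)x(e),\quad i=1,\dots,p. \tag{2}$$

They map $X$ onto a polytope $Y\subseteq R^p$. A point of $Y$ is *efficient* if no other point of $Y$ is at most as large in every coordinate. A circulation is efficient if its image is. We count the efficient vertices of $Y$.

We call $G$ *simple* if it has no loops and no two edges with the same tail and the same head. Opposite edges are allowed. A *source-sink problem* is one with $p=2$ and

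$$f_2(x)=-x(e_0)\quad\text{for a single edge } e_0=(t,s),\ s\ne t. \tag{3}$$

Its efficient set is the trade-off curve between the cost and the value of a flow from $s$ to $t$.

The first question is well understood for min-max achievement functions. Katoh [10] gave a strongly polynomial algorithm for $p=2$. It locates one joint point of a parametric problem without listing the others. For general $p$ the task is a linear program, and strongly polynomial algorithms for linear programming have recently been obtained (see Li, Tang and Fang [11], who improve the first such algorithm, due to OpenAI).

Less is known about the second question. Zadeh [15] constructed networks on which the successive shortest path method makes $2^{\Omega(n)}$ augmentations. Carstensen [3] and Ruhe [14] obtained exponential lower bounds for parametric and multicriteria flows; see the survey [12]. We know of no earlier lower bound for simple graphs that grows faster than $2^{O(n)}$. In the other direction, counting cycles gives $2^{O(n\log n)}$ for two criteria.

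Such counting is far from the truth in related problems. Parametric shortest paths have $n^{O(\log n)}$ joint points (Gusfield [7]), and parametric assignments have $2^{O(n)}$ (Hrubeš and Yehudayoff [8]). For source-sink problems with randomly perturbed costs, the expected number is polynomial (Brunsch et al. [2]). With arbitrary constraint matrices, the analogous counting bound is attained in fixed dimension (Rörig, Witte and Ziegler [13]), but those examples are not networks.

Our main goal is to close the gap for networks. Let $N(n,m)$ be the largest number of efficient vertices of a source-sink problem on a simple graph with $n$ vertices and at most $m$ edges. We prove that, for an absolute constant $C$,

$$C^{-n}\left(\frac mn\right)^{n/4}\le N(n,m)\le C^{n}\left(\frac mn\right)^{n/4},\qquad 2\le n\le m\le n(n-1). \tag{4}$$

Thus both the exponential lower bound and the counting bound have the wrong order on dense graphs. If parallel edges are allowed, (4) holds for all $m\ge n\ge2$ with the exponent $\lfloor n/2\rfloor$ in place of $n/4$.

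For two arbitrary criteria on simple graphs, it follows that the maximum over all $m$ is $n^{\Theta(n)}$. We do not determine the constant in that exponent; it lies between $1/4$ and $1$.

Both sides of (4) come from paths whose capacities decrease. The lower bound uses the bridge in Zadeh's networks, which sends flow through a subnetwork and later withdraws it. We arrange the bridges so that the same vertices can be reused in many different orders. The upper bound cuts each augmenting path in the middle, as in Gusfield's argument. It then shows that the choices along a half are of two kinds. Those of the first kind take $O(n)$ bits in total, and those of the second kind occur in decreasing order of capacity.

Section 2 collects standard facts. Section 3 outlines the construction, and Section 4 analyzes it. Section 5 proves the upper bound. Section 6 treats any number of criteria and, under the Exponential Time Hypothesis, optimization over the efficient solutions.

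## 2. Basic Concepts and Properties

For $p=2$ and real $\lambda$, consider

$$P(\lambda):\quad v(\lambda)=\min_{x\in X}\ \{f_1(x)+\lambda f_2(x)\}. \tag{5}$$

The function $v$ is concave and piecewise linear. As in [10], the points where its slope changes are called *joint points*. The next two lemmas are standard in parametric linear programming and network flows (see [1, 10]).

**Lemma 1.**

(i) A circulation is efficient if and only if it is optimal to $P(\lambda)$ for some $\lambda>0$.

(ii) A number $\lambda$ is a joint point if and only if $P(\lambda)$ has two optimal solutions with different values of $f_2$.

(iii) The number of efficient vertices is one more than the number of positive joint points.

Given potentials $\pi:V\to R$, the *drop* of an edge $(u,w)$ is $\pi(u)-\pi(w)$. Its *reduced cost* is its cost minus its drop.

**Lemma 2.** A circulation $x\in X$ has minimum cost if and only if there are potentials such that $x(e)=a(e)$ on every edge of positive reduced cost and $x(e)=b(e)$ on every edge of negative reduced cost. For any such potentials, the minimum-cost circulations are exactly the members of $X$ satisfying these conditions.

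Now consider a source-sink problem, and write $c=c_1$. Let $\varphi(F)$ be the least cost of an $s$-$t$ flow of value $F$ in $G-e_0$, subject to (1). This function is convex and piecewise linear on a bounded interval. Every joint point of $v$ equals $c(e_0)$ plus a slope of $\varphi$. Hence

$$\text{number of joint points of }v\ \le\ \text{number of linear pieces of }\varphi. \tag{6}$$

Each edge $e\ne e_0$ gives a forward *arc* of cost $c(e)$ and a backward arc of cost $-c(e)$. Both have *width* $b(e)-a(e)$. An arc is *residual* if the current flow can be changed in its direction. Paths never repeat a vertex.

The successive shortest path method starts with a cheapest flow of the least feasible value. At step $\tau=1,2,\dots$, it sends as much flow as possible along a cheapest residual $s$-$t$ path $Q_\tau$. It stops when there is no such path. Let $d_\tau(u)$ be the residual distance from $s$ to $u$ just before step $\tau$, possibly $+\infty$.

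**Lemma 3.** The residual graphs have no negative cycles, and $\varphi$ has slope $c(Q_\tau)$ on the range of flow values covered by step $\tau$. The distances from $s$ and the distances to $t$ are nondecreasing in $\tau$.

*Proof.* The first sentence is the correctness of the method [1]. The inequality $d_\tau(w)\le d_\tau(u)+c(g)$ holds for every arc $g=(u,w)$ that is residual before step $\tau$. It holds with equality for the reversals of the arcs of $Q_\tau$, which are the only possible new residual arcs. Summing along a new shortest path gives $d_{\tau+1}\ge d_\tau$. Distances to $t$ are treated symmetrically. □

## 3. The Outline of the Construction

Let $H$ be an undirected graph with a root $o$. To distinguish it from $G$, we call its elements *nodes* and *links*. Loops and parallel links are allowed. Number the links $1,\dots,M$, and give link $i$ a *window* $[\alpha_i,\beta_i]$, where

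$$0<\alpha_1\le\beta_1<\alpha_2\le\beta_2<\dots<\alpha_M\le\beta_M. \tag{7}$$

For a loop we require $\alpha_i=\beta_i$.

The network $G(H)$ has two vertices $u^+,u^-$ for each node $u$. All lower bounds are zero. The edges are as follows.

| Origin | Edges | Cost $c_1$ | Upper bound |
|---|---|---|---|
| link $i=\{u,w\}$, $u\ne w$ | $(u^+,w^+),(w^+,u^+),(u^-,w^-),(w^-,u^-)$ | $\alpha_i$ | $3^i$ |
| the same link | $(u^+,w^-),(w^+,u^-)$ | $\beta_i$ | $3^i$ |
| loop $i$ at $u$ | $(u^+,u^-)$ | $2\alpha_i$ | $3^i$ |
| root | $e_0=(o^-,o^+)$ | $0$ | $3^{M+1}$ |

The second criterion is (3). If $H$ has no parallel links and at most one loop at each node, then $G(H)$ is simple.

The intended behavior is as follows. While half the potential difference between $u^+$ and $u^-$ crosses the window of a link $\{u,w\}$, the difference between $w^+$ and $w^-$ rises and then returns to zero. Afterwards the link carries flow from $u^+$ to $u^-$ but leaves no excess at $w^+$ or $w^-$. The node $w$ can therefore be used again through another link.

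To make this precise, we define the *trace* of a number $\lambda>0$. Put $u_0=o$ and $y_0=\lambda/2$. Suppose that $u_0,\dots,u_k$ and $y_k$ have been defined. Look for a link $i$ that joins $u_k$ to a node not yet visited and satisfies $\alpha_i<y_k<\beta_i$. By (7) there is at most one. If there is none, stop and put $L=k$. Otherwise let $i_{k+1}=i$, let $u_{k+1}$ be the new node, and put

$$y_{k+1}=\min\{y_k-\alpha_i,\ \beta_i-y_k\}. \tag{8}$$

The step is *rising* if the first term attains the minimum, and *falling* otherwise. Clearly $y_0>y_1>\dots>y_L>0$. Since the links of the trace are distinct, (7) gives $i_1>\dots>i_L$.

Put $y(u_k)=y_k$, and put $y(u)=0$ for nodes off the trace. The potentials that we shall use are

$$\pi(u^+)=y(u),\qquad \pi(u^-)=-y(u). \tag{9}$$

## 4. Description and Analysis of the Optimal Circulations

**Lemma 4.** For every $\lambda>0$, there is a circulation in $G(H)$ that satisfies the conditions of Lemma 2 for $P(\lambda)$ with the potentials (9). It has the following properties.

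(i) The edge $e_0$ has reduced cost zero and is not saturated. The same holds for $(u_k^+,u_{k+1}^+)$ and $(u_{k+1}^-,u_k^-)$ at every rising step.

(ii) If $y_L=\alpha_i$ for a loop $i$ at $u_L$, then $x(e_0)$ can be varied without losing optimality. Thus $\lambda$ is a joint point.

*Proof.* Links with no end on the trace carry no flow. Their edges have drop zero and positive cost, as required. Every other link is said to be *owned* by its earliest end on the trace.

Consider a link that is not a loop, with owner $u$ and other end $w$. We describe its flow by a pair $(\xi,\eta)$:

$$x(u^+,w^+)=x(w^-,u^-)=\xi,\qquad x(u^+,w^-)=x(w^+,u^-)=\eta. \tag{10}$$

The $\xi$-edges have drop $y(u)-y(w)>0$, and the $\eta$-edges have drop $y(u)+y(w)$. The remaining two edges have negative drop and carry no flow. The link takes $\xi+\eta$ out of $u^+$ and brings the same amount into $u^-$. It brings a net amount $\xi-\eta$ into $w^+$ and takes the same amount out of $w^-$. For a loop, let $\xi$ be the flow on its edge and let $\eta=0$.

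*Links outside the trace.* Let such a link $i$ be owned by $u_k$. If $y_k\ge\beta_i$, make it *full*: put $\xi=\eta=3^i$, or $\xi=3^i$ for a loop. Otherwise make it *empty*, with no flow. We check the conditions of Lemma 2 in three cases.

Case 1. The link is a loop. Its drop is $2y_k$ and its cost is $2\alpha_i=2\beta_i$, so the conditions hold. If $y_k=\alpha_i$, they hold for every $\xi\in[0,3^i]$.

Case 2. The link is not a loop and $k=L$. Its other end is off the trace, so both drops equal $y_L$. Since the trace stopped, either $y_L\ge\beta_i$ or $y_L\le\alpha_i$. The conditions hold.

Case 3. The link is not a loop and $k<L$. Its other end $w$ has $0\le y(w)\le y_{k+1}$. By (8), the three numbers $y_k$ and $y_k\pm y(w)$ all lie in the window of $i_{k+1}$. That window is disjoint from the window of $i$. Hence both drops exceed $\beta_i$ if the link is full, and both are below $\alpha_i$ if it is empty.

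*Links of the trace.* Let $z_k$ be the sum of $\xi+\eta$ over the links owned by $u_k$. For $k=L,L-1,\dots,1$, give link $i_k$, which is owned by $u_{k-1}$, the pair

$$(\xi,\eta)=\begin{cases}(z_k,\ 0)&\text{if its step is rising,}\\ (3^{i_k},\ 3^{i_k}-z_k)&\text{if its step is falling.}\end{cases} \tag{11}$$

Finally, put $x(e_0)=z_0$.

We check the bounds. A link $i$ that is owned by $u_k$ and carries flow has $\alpha_i\le y_k$. For $k\ge1$ we have $y_k<y_{k-1}<\beta_{i_k}$ and $i\ne i_k$, so $i<i_k$. With $i_0=M+1$, backward induction gives

$$0\le z_k\le 2\sum_{i=1}^{i_k-1}3^i<3^{i_k},\qquad k=L,\dots,0. \tag{12}$$

Thus all bounds are respected.

Flow is conserved. Indeed, full and empty links leave no excess at the end that does not own them. Link $i_k$ has $\xi-\eta=z_k$, which balances the links owned by $u_k$. The edge $e_0$ balances the root.

At a rising step, the $\xi$-edges have reduced cost zero and the empty $\eta$-edges have drop at most $\beta_{i_k}$. At a falling step, the $\eta$-edges have reduced cost zero and the saturated $\xi$-edges have drop at least $\alpha_{i_k}$. In $P(\lambda)$, both the cost and the drop of $e_0$ equal $-\lambda$. This proves optimality, and (i) follows from (12).

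In the situation of (ii), the construction works for every flow in $[0,3^i]$ on the loop. By (11), changing this flow by $\varepsilon$ changes $z_0$ by $\pm\varepsilon$. Lemma 1(ii) completes the proof. □

A *descending route* in $H$ is a path from $o$ with links $i_1,\dots,i_L$, where $L\ge0$, followed by a loop $i_{L+1}$ at its last node, such that $i_1>\dots>i_{L+1}$.

**Lemma 5.** Let $\alpha_i=3^i$ for all links, and let $\beta_i=2\cdot3^i$ for links that are not loops. Then $G(H)$ has at least as many positive joint points as $H$ has descending routes.

*Proof.* Condition (7) holds. Given a descending route, put

$$y_k=\sum_{j=k+1}^{L+1}3^{i_j},\qquad \lambda=2y_0.$$

For $k<L$ we have $y_k=3^{i_{k+1}}+y_{k+1}$ and $0<y_{k+1}<3^{i_{k+1}}/2$. So the trace of $\lambda$ follows the route with rising steps and with these values $y_k$. It stops at $y_L=\alpha_{i_{L+1}}$, which is interior to no window. By Lemma 4(ii), $\lambda$ is a joint point. Different routes have different sets of links, and hence different values of $\lambda$. □

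It remains to find graphs with many descending routes. Let $A$ and $B$ be disjoint sets of nodes, called *hubs*. A *chain of $J$ stages* has further nodes $o_0,\dots,o_J$, with root $o_0$. Stage $j$ uses the hubs of $A$ if $j$ is odd and those of $B$ if $j$ is even. For each of these hubs $w$, it has an *entry link* $\{o_{j-1},w\}$ and an *exit link* $\{w,o_j\}$. There are no parallel links, because consecutive stages use disjoint hubs. Earlier stages receive larger link numbers, and within a stage the entry links receive larger numbers than the exit links.

A *block of order $r$* is a chain with $|A|=|B|=r$ and $2r$ stages. It has $4r$ nodes besides its root, and $4r^2$ links. Choosing a different hub at each stage gives $(r!)^2$ paths through the block with decreasing link numbers.

**Theorem 1.** For every $q\ge1$, there is a source-sink problem on a simple graph with $8q+2$ vertices that has more than $(q!)^2$ efficient vertices. Moreover, for an absolute constant $C$ and all $m\ge n\ge2$, there are source-sink problems with $n$ vertices and at most $m$ edges whose number of efficient vertices is at least

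(i) $C^{-n}(m/n)^{n/4}$, on a simple graph, provided that $m\le n(n-1)$;

(ii) $C^{-n}(m/n)^{\lfloor n/2\rfloor}$, if parallel edges are allowed.

In these problems the lower bounds are zero, and the upper bounds and the costs $c_1$ are nonnegative integers of $O(m)$ bits.

*Proof.* For the first assertion, take a block of order $q$ and add a loop with the smallest number at its last node. Apply Lemmas 5 and 1(iii).

(i) We may assume $n\ge10$ and $m\ge3n$, since otherwise the claim is trivial for large $C$. Put

$$q=\lfloor (n-2)/8\rfloor,\qquad r=\min\{q,\lfloor m/(3n)\rfloor\}.$$

Then $r=\Omega(m/n)$. Write $q$ as a sum of $\lceil q/r\rceil\le2q/r$ positive integers $r_j\le r$. Join blocks of orders $r_j$ in series, with larger link numbers in earlier blocks, and add a final loop with the smallest number. The network has $8q+2\le n$ vertices and at most $24qr+2\le m$ edges. Add isolated vertices if necessary.

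The exponential series gives $r_j!\ge r^{r_j}/3^r$. The number of descending routes is therefore at least

$$\prod_j (r_j!)^2\ge (r/9)^{2q}.$$

Since $2q\ge(n-9)/4$ and $m/n\le n$, this proves (i).

(ii) Again assume $m\ge3n$, and put $r=\lfloor m/(3n)\rfloor$. Take a path of $\lfloor n/2\rfloor$ nodes starting at the root. Put $r$ parallel links between consecutive nodes and $r$ loops at the last node, with numbers decreasing along the path. There are $r^{\lfloor n/2\rfloor}$ descending routes, and the network has at most $3nr\le m$ edges. □

## 5. The Matching Upper Bound

We now take an arbitrary source-sink problem and bound the number of pieces of $\varphi$.

These pieces correspond to the joint points of $\min_F\{\varphi(F)-\lambda F\}$. Surround those points by disjoint intervals. On each interval, the value of this concave function at the midpoint exceeds the mean of its values at the ends. These finitely many strict inequalities survive small changes of the costs and small increases of the upper bounds. Such changes therefore do not reduce the number of pieces.

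Consequently, we may assume that the costs on $G-e_0$ are linearly independent over the rationals, and that the widths of its edges are positive and distinct. Distinct paths from $s$ then have distinct costs, and so do distinct paths to $t$.

Run the successive shortest path method. Step $\tau$ saturates an arc of $Q_\tau$, so the costs $c(Q_\tau)$ strictly increase. The method ends after some number $T$ of steps, and $\varphi$ has $T$ pieces.

For a path $P$ of arcs from $s$ to a vertex $w$, define its *life* by

$$I(P)=\{\tau\mid 1\le\tau\le T,\ d_\tau(w)=c(P)\}. \tag{13}$$

We say that $P$ is *alive* at the times in $I(P)$, and that it *occurs* if $I(P)\ne\emptyset$. By Lemma 3, $I(P)$ is an interval of integers. At these times $P$ is the unique shortest residual path to $w$. In particular, its initial segments are alive too, and at most $n-1$ paths with at least one arc are alive at any time. Lives of paths ending at $t$ are defined symmetrically.

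Put $h=\lfloor n/2\rfloor$.

**Lemma 6.** $T$ is at most the number of occurring paths from $s$ with at most $h$ arcs, plus the number of occurring paths to $t$ with at most $h$ arcs.

*Proof.* Cut $Q_\tau$ into two parts with at most $h$ arcs each. Both are alive at time $\tau$. Step $\tau$ saturates an arc in one of them, so $\tau$ is the last time in the life of that part. A path has only one last time. □

Let $P$ be an occurring path from $s$ with last arc $g$, and let $P'$ be the path obtained by deleting $g$. Then $I(P)\subseteq I(P')$. We call the extension of $P'$ by $g$

- *early* if $\min I(P)=\min I(P')$;
- *late* if it is not early and $\max I(P)=\max I(P')$;
- *inner* otherwise.

**Lemma 7.** If the extension is inner, then $g$ has smaller width than every arc of $P'$.

*Proof.* Let $g=(u,w)$ and $I(P)=[\tau_1,\tau_2]$. The path $P'$ is alive from $\tau_1-1$ to $\tau_2+1$. By Lemma 3,

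$$d_{\tau_1-1}(w)<d_{\tau_1-1}(u)+c(g),\qquad d_{\tau_2+1}(w)>d_{\tau_2+1}(u)+c(g). \tag{14}$$

The first inequality shows that the reversal of $g$ is not residual at time $\tau_1-1$, and that step $\tau_1-1$ does not use $g$. Thus the whole width of $g$ is available at time $\tau_1$. The second inequality shows that $g$ is not residual at time $\tau_2+1$. So the steps in $I(P)$ send at least the width of $g$ along $g$.

By uniqueness of shortest paths, every augmenting path that uses $g$ during $I(P)$ begins with $P$. Moreover, no augmenting path in this period uses the reversal of an arc $(u',w')$ of $P'$. Its initial segment up to $w'$ would be that of $P'$, so it would visit $u'$ twice.

Hence the net flow along every arc of $P'$ increases during $I(P)$ by at least the width of $g$. The widths of distinct edges are distinct, and the lemma follows. □

**Lemma 8.** Let $G$ be simple, let $m\ge n$, and put $k=\lceil h/2\rceil$. The number of occurring paths from $s$ with at most $h$ arcs is at most

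$$2^{n-1}\,3^h\,2^k\,(6m/k)^k. \tag{15}$$

*Proof.* For each occurring path, fix two lists. The first contains its early extensions in nonincreasing order of their last times. The second contains its late extensions in nondecreasing order of their first times. If a member of either list is alive at some time, then all preceding members of that list are alive at the same time.

Let $P=g_1\cdots g_\ell$ occur, with $\ell\le h$, and put $P_j=g_1\cdots g_j$. We encode $P$ by the following data.

(a) The type of each extension from $P_{j-1}$ to $P_j$. For a given $\ell$, there are at most $3^h$ possibilities.

(b) A sequence $r_1,\dots,r_\ell$. For an early or late extension, $r_j$ is the position of $P_j$ in the appropriate list of $P_{j-1}$. For an inner extension, $r_j=1$.

Choose $\tau\in I(P)$. For each $j$, at least $r_j$ paths with exactly $j$ arcs are alive at time $\tau$. Hence

$$r_1+\dots+r_\ell\le n-1. \tag{16}$$

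The partial sums determine the sequence, including its length. There are thus at most $2^{n-1}$ possibilities for (b).

(c) A set of arcs. Divide the positions into pairs $(1,2),(3,4),\dots$, with a final single position if $\ell$ is odd. From each pair, record the last arc that gives an inner extension, if there is one. The number of possible sets is at most $\sum_{j\le k}\binom{2m}{j}\le(6m/k)^k$.

(d) One bit for each pair in which both extensions are inner. Since $G$ is simple, at most two arcs have a given tail and a given head. The bit tells which of them is the first arc of the pair. There are at most $2^k$ possibilities.

These data determine $P$. By Lemma 7, sorting the set (c) by decreasing width gives the order of its arcs on $P$. The types then give their positions. Now reconstruct $P$ starting from $s$. An early or late extension is read from its list. An inner arc is either recorded or immediately followed by a recorded arc. In the latter case its tail and head are known, and (d) identifies it. Multiplying the four counts gives (15). □

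**Theorem 2.** There is an absolute constant $C$ with the following property. In a source-sink problem with $n\ge2$ vertices and at most $m$ edges, where $m\ge n$, the number of pieces of $\varphi$ and the number of efficient vertices are at most

(i) $C^n(m/n)^{n/4}$, if the graph is simple;

(ii) $C^n(m/n)^{\lfloor n/2\rfloor}$, in general.

*Proof.* For (i), we may assume $m\le n(n-1)$. Lemma 8 also applies to paths ending at $t$, by reversing all edges. By Lemma 6, $T$ is at most twice (15). Now use $n/8\le k\le(n+2)/4$ and $m/n\le n$.

For (ii), a path from $s$ or to $t$ is determined by its set of arcs. Lemma 6 therefore gives $T\le2(6m/h)^h$.

The bounds on efficient vertices follow from (6) and Lemma 1(iii). □

Theorems 1 and 2 prove (4). They also determine the worst case of the successive shortest path method. Whatever the rule for ties, the method needs at least one augmentation for each piece of $\varphi$. If ties are broken by fewest arcs, each piece is a maximum flow computation on the edges of reduced cost zero, and takes $O(nm)$ augmentations (Edmonds and Karp [5]). With this rule, the largest number of augmentations on simple graphs with $n$ vertices is therefore

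$$n^{n/4+O(n/\log n)}. \tag{17}$$

## 6. Extensions

We first allow any number of arbitrary linear criteria. Let $N_p(n,m)$ be the largest number of efficient vertices for $p$ criteria on a simple graph with $n$ vertices and at most $m$ edges.

**Theorem 3.** There is an absolute constant $C_0$ such that, for $p\ge2$, $d=n+p$ and $C_0d\le m\le n(n-1)$,

$$\log N_p(n,m)=\Theta\bigl(d\log(m/d)\bigr), \tag{18}$$

with absolute implied constants.

*Proof.* Each vertex of $Y$ is the unique minimizer over $Y$ of a weighted sum, with weights $\omega\in R^p$. Choose potentials $\pi$ as in Lemma 2. The signs of the reduced costs determine the optimal circulations, and hence the vertex. These signs are those of at most $m$ linear forms in the $d$ variables $(\omega,\pi)$. The standard bound on the faces of a hyperplane arrangement gives

$$N_p(n,m)\le\sum_{j\le d}2^j\binom mj\le(6m/d)^d.$$

For the lower bound, suppose first that $p\le n$. Add zero criteria to the problems of Theorem 1(i). For large $C_0$, they have at least $(m/n)^{n/8}\ge(m/d)^{d/16}$ efficient vertices.

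Suppose next that $p>n$. Take a spanning star with bounds $\pm m$ and zero costs, and add $m'=m-n+1$ edges with bounds $0$ and $1$. The flows on the added edges can be chosen independently. In the open simplex of positive weights with sum one, choose $m'$ hyperplanes in general position, all of whose cells meet the simplex. Choose the costs so that each added edge has weighted cost zero exactly on its own hyperplane. Different cells give different unique optimal circulations, and hence different efficient vertices. Their number is at least $\binom{m'}{p-1}\ge(m/(2d))^{d/3}$. □

We next turn to optimization over the efficient solutions. Its simplest form is the following.

*Problem EDGE:* Given a source-sink problem on a simple graph, with integer data, and an edge $e^*$, decide whether some efficient circulation has $x(e^*)>0$.

The joint points can be listed in polynomial time per point (Eisner and Severance [6]). We can then solve one linear program over the optimal face at each positive joint point, and one for each interval between them. By Theorem 2, EDGE is solved in time $n^{n/4}2^{O(n)}$ times a polynomial in the input length.

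Disser and Skutella [4] proved that it is NP-hard to decide whether the successive shortest path method ever uses a given edge. We borrow their device of joining two slightly different copies of a network by one edge. Applied to our networks, it shows that the order $n\log n$ of the exponent cannot be improved, assuming the Exponential Time Hypothesis (ETH). This hypothesis states that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$.

We start from Subset Sum with $K$ positive integers of total $W$ and a target $U$, where $0\le U\le W$. Under ETH it has no algorithm with running time $2^{o(K)}$ times a polynomial in the input length. This follows from the sparsification lemma [9] and the usual reduction from 3-SAT, which uses two integers per variable and per clause.

Let $q$ be the least prime with $q\lfloor q/2\rfloor\lfloor\log_2q\rfloor\ge K$, and put $J=q\lfloor q/2\rfloor$. By Bertrand's postulate, $q^2\log q=O(K)$. Divide the integers into $J$ groups of at most $\lfloor\log_2q\rfloor$ members. List the subset sums of group $j$, with repetitions if necessary, as $\rho(j,\sigma)$ for $\sigma\in\mathbb F_q$. The question is whether

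$$\sum_{j=1}^J\rho(j,\sigma_j)=U \tag{19}$$

for some $\sigma_1,\dots,\sigma_J\in\mathbb F_q$.

Choose $\mu_1,\dots,\mu_J\in\mathbb F_q$ so that each element appears $\lfloor q/2\rfloor$ times. For $w=(w_1,w_2)\in\mathbb F_q^2$, put $\ell_j(w)=w_2-\mu_jw_1$.

**Lemma 9.** For any $\sigma_1,\dots,\sigma_J$, there are distinct points $w^1,\dots,w^J\in\mathbb F_q^2$ with $\ell_j(w^j)=\sigma_j$.

*Proof.* We verify Hall's condition for the lines $\ell_j=\sigma_j$. Consider a set of indices, and let $k$ be the smaller of $q$ and the number of distinct lines they represent. The set has at most $k\lfloor q/2\rfloor$ indices. Any $k$ distinct lines cover at least $kq-\binom k2\ge kq/2$ points. □

Let $H$ be a chain of $J$ stages whose hub sets are two copies of $\mathbb F_q^2$. Add a node $u_*$ and a link $\{o_J,u_*\}$ with the smallest number, $1$. Put $D=4W$. For the entry link $i$ of stage $j$ with hub $w$, define

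$$\frac{\delta_i}{4}=\begin{cases}\rho(j,\ell_j(w))+4^jD,& j\ge2,\\[2pt] \rho(1,\ell_1(w))-U-\sum_{k=2}^J4^kD,& j=1.\end{cases} \tag{20}$$

Put $\delta_i=0$ for all other links, and let $S=4+\sum_i|\delta_i|$.

Take two copies of $G(H)$. In the first, link $1$ has window $[3S-2,3S+2]$, and link $i\ge2$ has window $[3^iS,\,2\cdot3^iS]$. In the second, the window of each link $i$ is shifted by $\delta_i$. Both systems satisfy (7).

Identify the two copies of $o^+$ and the two copies of $o^-$. Merge the two return edges into one, adding their upper bounds. Finally, add an edge $e^*$ from $u_*^+$ in the first copy to $u_*^-$ in the second, with cost $3$ and bounds $0$ and $1$. The resulting graph is simple and has $O(q^2)$ vertices, and the instance is constructed in polynomial time.

**Lemma 10.** Some efficient circulation has $x(e^*)>0$ if and only if (19) has a solution.

*Proof.* For $\lambda>0$, combine the circulations and potentials of Lemma 4 for the two copies. They satisfy the conditions of Lemma 2 on all edges other than $e^*$. Write $y$ and $y'$ for the values of the two traces. The reduced cost of $e^*$ is

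$$3-y(u_*)-y'(u_*),\qquad\text{where } 0\le y(u_*),\,y'(u_*)\le2. \tag{21}$$

Suppose that an efficient circulation uses $e^*$. By Lemmas 1(i) and 2, there is a $\lambda>0$ for which (21) is not positive. Both traces of this $\lambda$ reach $u_*$, so both values at $o_J$ differ from $3S$ by less than $2$.

Read (8) backwards: each value is $\alpha_i$ plus the next value, or $\beta_i$ minus the next value. The first copy shows that $\lambda/2$ is at distance less than $2$ from a multiple of $S$. The second shows the same for $\lambda/2-\Delta$. Here $\Delta$ is a signed sum of the $\delta_i$ over the second trace, in which the first link has sign $+$. Thus $\Delta$ is at distance less than $4$ from a multiple of $S$. Since $|\Delta|\le S-4$ and $\Delta$ is divisible by $4$, we obtain $\Delta=0$.

The second trace uses exactly one entry link of stage $1$. It uses at most two entry links of any stage $j\ge2$, since these all meet $o_{j-1}$. Let $t_j$ be the sum of their signs. The terms involving $\rho$ and $U$ contribute at most $3W<D$ in absolute value to $\Delta/4$. Therefore

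$$\sum_{j=2}^J(t_j-1)4^j=0.$$

As $|t_j-1|\le3$, every $t_j$ equals $1$. Each stage thus contributes exactly one entry link, with sign $+$. The equation $\Delta=0$ is now (19).

Conversely, suppose that (19) has a solution. By Lemma 9, there is a path

$$o_0,w^1,o_1,\dots,w^J,o_J,u_*$$

with decreasing link numbers whose shifts $\delta_i$ sum to zero. Let $\lambda=2S\sum3^i$, where the sum is over the links of this path.

As in Lemma 5, the first trace follows the path with rising steps. Its value after a link $i\ge2$ lies between $3S$ and $(3^i-3)S/2$, and its value at $o_J$ is $3S$. Subtracting the shifts passed so far changes each value by less than $S$. The changed value after link $i$ is still positive and less than half the length of that window. Hence the second trace follows the same path with rising steps, and it also has value $3S$ at $o_J$. It follows that $y(u_*)=y'(u_*)=2$, so $e^*$ has reduced cost $-1$.

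Form a cycle by following the first trace on the plus side, then $e^*$, then the second trace backwards on the minus side, and finally $e_0$. By Lemma 4(i), no edge of this cycle is saturated, and its cost in $P(\lambda)$ is $-1$. So a circulation that is best among those with $x(e^*)=0$ is not optimal. Every optimal solution of $P(\lambda)$ therefore uses $e^*$, and it is efficient by Lemma 1(i). □

Since $n\log n=O(q^2\log q)=O(K)$, we have proved the following theorem.

**Theorem 4.** Problem EDGE can be solved in time $n^{n/4}2^{O(n)}$ times a polynomial in the input length. Unless ETH fails, it cannot be solved in time $2^{o(n\log n)}$ times a polynomial in the input length.

One question remains. Section 5 relies on the monotonicity of distances, which is not available when the second criterion involves many edges. We do not know whether two arbitrary criteria can give more than $n^{n/4+o(n)}$ efficient vertices on a simple graph.
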